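# Repeated Perfect Deletion in Linear Regression with Noisy SGD Is Detected After $n^{2/3}$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia, Wang and Cheng call a training point *perfect* if deleting it disturbs one step of noisy gradient descent the least. They test the idea by deleting such a point at every step. We ask how long this can continue before the deletions are noticed. For $n$ i.i.d. points in fixed dimension $d\ge2$, we find the limit law of the deleted points: they match the mean gradient but misrepresent the curvature. After $\lambda n^{2/3}$ steps, the optimal advantage in detecting the deletions converges to $2\Phi(\kappa\lambda^{3/2}/2)-1$, with $\kappa$ explicit. For Gaussian features and symmetric unimodal errors, $\kappa$ is bounded away from zero however much gradient noise is added. Perfect deletion is then within a logarithmic factor of the worst possible rule, whereas random deletion hides any $o(n)$ points. We also give a repair. Choosing among a constant number of nearly perfect points hides a linear number of deletions, with advantage $O(\log n/\sqrt n)$.

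## 1 INTRODUCTION

A common way to shrink a training set is to remove the examples whose absence changes training the least. Xia, Wang and Cheng (2024) formulate this as a hypothesis test for linear regression. Each point has a signal-to-noise ratio that measures how visible its deletion is in the next noisy gradient step. The least visible point is the *perfect deleted point*.

Their theory concerns one step, but their experiment repeats the deletion up to 50 times. The resulting weights resemble those of the undisturbed run more closely than under random deletion. This suggests a question that a one-step analysis cannot settle:

> *If every deletion is the least detectable one available, how long does the whole sequence stay undetected?*

The squared one-step signal-to-noise ratios of $T=o(n)$ perfect deletions sum to $O(T/n^2)$ in expectation, which tends to zero. But a deleted point is also absent from all later steps, where the weight is different. We show that these later effects have a common direction and accumulate.

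Sections 2 and 3 give background and the model. Section 4 contains the limit theorems and the repaired algorithm. Section 5 compares deletion rules, Section 6 works out an example, and Section 7 lists limitations. Proofs are in the appendices.

**Our Contributions:**

1. We identify the limit law of the perfect deleted points along a run (Theorem 1).
2. We obtain the exact detection curve at scale $n^{2/3}$ (Theorem 2). For Gaussian features, added noise cannot remove the effect (Proposition 1).
3. We give a rule that deletes only nearly perfect points and stays hidden for a linear number of steps (Theorem 3).
4. We show that random deletion beats perfect deletion, even if only the final model is released (Proposition 2 and Theorem 4).

## 2 RELATED LITERATURE

**Noisy gradient descent.** Inane et al. (2026) bound the divergence between Langevin training on a dataset and on a fixed subset by the accumulated gradient discrepancy. They then optimize this upper bound. Our subset changes at every step in response to the iterates, and we determine the limiting total variation distance itself.

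**Data deletion.** Kleiman et al. (2025) find empirically that low-influence points can often be removed at little cost. The closest negative theorem we know is due to Ayed and Hayou (2023). They show that pruning a sufficiently large fraction of the data by a *fixed* score can be inconsistent and worse than random pruning. Their analysis does not cover a score recomputed from the noisy iterate, and it gives no threshold when the deleted fraction vanishes. Here the threshold is a fraction $n^{-1/3}$.

Balles et al. (2023) report that gradient matching does not consistently beat random selection. Chen et al. (2026) identify an in-sample bias in its target. Our bias is different: it comes from the Jacobian that appears when conditioning on a null event, an effect familiar from Kac and Slepian (1959). Our repair combines herding (Welling, 2009) with the power of a few choices (Azar et al., 1999; Dwivedi et al., 2019). What must be proved here is that biased, adaptively generated candidates still leave enough freedom.

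**Membership inference attack.** Michel et al. (2026) derive optimal tests for a target point from a sequence of released models. We also observe a sequence, but test whether a deletion rule is operating. We measure success by the advantage of Yeom et al. (2018).

**Definition 1** (Optimal advantage). The advantage of a test between laws $P$ and $Q$ is its power minus its Type I error. Its supremum over tests is the total variation distance $\mathrm{TV}(P,Q)$.

The following standard bound is Pinsker's inequality combined with the chain rule for relative entropy.

**Lemma 1** (Path bound). *Consider two processes $w_{t+1}=w_t-\gamma(a_t+\eta_t)$ with the same start and independent $\eta_t\sim N(0,\sigma^2I)$. Let their drifts $a_t,a'_t$ be functions of the past and of an independent seed. The laws $P,Q$ of their first $T$ steps satisfy*
$$\mathrm{TV}(P,Q)^2\le\frac1{4\sigma^2}\sum_{t<T}\mathbb E|a_t-a_t'|^2,$$
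*where both drifts are evaluated along the first process.*

## 3 PROBLEM SETUP

### 3.1 Repeated perfect deletion

For $v=(x,y)$ let $l(w;v)=(y-\langle w,x\rangle)^2$, and let $L(w;D)$ be its mean over $D$. Start with a dataset $D_0$ of size $n$. At step $t$, a *deletion rule* picks $v_t\in D_t$ using the data, $w_0,\dots,w_t$, and possibly an independent seed. Then
$$D_{t+1}=D_t\setminus\{v_t\},\qquad w_{t+1}=w_t-\gamma\big(\nabla L(w_t;D_{t+1})+\eta_t\big),$$
with independent $\eta_t\sim N(0,\sigma^2I)$. As in Xia et al., the gradient is full-batch.

The one-step signal-to-noise ratio of $v\in D$ is
$$d_v(w,D)=\frac{|\nabla L(w;D\setminus\{v\})-\nabla L(w;D)|}{\sigma}=\frac{|\nabla l(w;v)-\nabla L(w;D)|}{\sigma(|D|-1)}.$$

**Definition 2** (Perfect and random deletion). *Perfect deletion* takes $v_t=\arg\min_{v\in D_t}d_v(w_t,D_t)$, breaking ties by index. *Random deletion* follows a uniformly random order.

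This is the definition in Section 3.1 of Xia et al. Their Algorithm 1 instead aims at $d_v=2\Phi^{-1}(1-\alpha)$, because their equation (18) interchanges power and Type II error. The Type II error of the optimal level-$\alpha$ test is $\Phi(\Phi^{-1}(1-\alpha)-d_v)$. So the smallest $d_v$ has the smallest advantage at every level.

For $T<n$, let $\mathrm{Adv}_T$ be the total variation distance between the laws of $(w_1,\dots,w_T)$ with and without deletion, given $D_0$. Let $\mathrm{Adv}^{\rm last}_T$ be the same distance for $w_T$ alone.

### 3.2 Assumptions

1. The dimension $d\ge2$, the parameters $\gamma,\sigma>0$ and the start $w_0$ are fixed, and $n\to\infty$.
2. $D_0$ consists of the first $n$ terms of an i.i.d. sequence. Their density on $\mathbb R^{d+1}$ is continuous, positive and at most $Ce^{-c|v|^2}$.
3. With $H=\mathbb E xx^\top$, the step size is stable: $\gamma\|H\|<1$.

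All results hold for almost every data sequence, and inequalities hold for all large $n$. Probabilities about a run are conditional on the data. Constants $c,C$ do not depend on $n$, $T$ or the rule. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

## 4 KEY THEORETICAL RESULTS

### 4.1 Notations

Let $w^*=H^{-1}\mathbb E[yx]$. We identify $v$ with $z=(\tilde x,\xi)$, where $\tilde x=H^{-1/2}x$ and $\xi=y-\langle w^*,x\rangle$. Let $h$ be the density of $z$. Put
$$u=H^{1/2}(w^*-w),\qquad u^+=(u,1),\qquad \hat u=u/|u|,\qquad \Theta(v)=(\tilde x\tilde x^\top,\ \xi\tilde x).$$
Then $\nabla l(w;v)=-2H^{1/2}\Theta(v)u^+$. Let $\Theta_t$ be the mean of $\Theta(v)$ over $D_t$, and let $\Theta_*=(I,0)$ be its population mean. The run satisfies
$$u_{t+1}=u_t-2\gamma H\Theta_{t+1}u_t^++\gamma H^{1/2}\eta_t,\tag{1}$$
$$\Theta_t-\Theta_0=-\frac1{n-t}\sum_{j<t}\big(\Theta(v_j)-\Theta_0\big).\tag{2}$$
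With $\Theta_*$ in place of $\Theta_{t+1}$, recursion (1) has stationary law
$$\pi=N\big(0,\ \tfrac14\gamma\sigma^2(I-\gamma H)^{-1}\big).$$

**Definition 3** (Law of a perfect point). For $u\ne0$, let $\nu_u$ be the law of
$$z=\big(s\hat u,\ |u|(s^{-1}-s)\big),$$
where $s\in\mathbb R$ has density proportional to $|s|^{d-2}h\big(s\hat u,|u|(s^{-1}-s)\big)$. With $u\sim\pi$ and $z\sim\nu_u$, define
$$B=(B_1,B_2)=\Theta_*-\mathbb E\Theta(v)=\big(I-\mathbb E[s^2\hat u\hat u^\top],\ \mathbb E[s^2u]\big),$$
$$\kappa^2=\frac4{3\sigma^2}\,\mathbb E_\pi|H^{1/2}Bu^+|^2.$$
These expectations are finite (Appendix A.4), and $\kappa>0$ exactly when $B\ne0$.

### 4.2 The deleted points and the time of detection

**Theorem 1** (Limit law and bias). *Use perfect deletion, and let $\log^2n\le T=o(n)$. The empirical law of $(u_t,z_t)_{t<T}$ converges weakly in probability to $\pi(du)\nu_u(dz)$. Moreover,*
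$$\mathbb E\Big|\frac nT(\Theta_T-\Theta_0)-B\Big|\to0.$$

*Proof.* See Appendix A.4.

**Theorem 2** (Detection curve). *Use perfect deletion. If $T/n^{2/3}\to\lambda\in[0,\infty)$, then*
$$\mathrm{Adv}_T\to2\Phi\big(\tfrac12\kappa\lambda^{3/2}\big)-1.$$
*The limit is attained by a test that knows the data distribution but not the dataset. If $\kappa>0$ and $T/n^{2/3}\to\infty$, then $\mathrm{Adv}_T\to1$.*

*Proof.* See Appendix A.5.

In the standard regression model the bias never vanishes.

**Proposition 1** (Noise does not hide the bias). *Suppose also that $x\sim N(0,H)$, and that $\xi$ is independent of $x$, with an even density that is nonincreasing on $[0,\infty)$. Then, for every $\sigma>0$,*
$$B_2=0,\qquad \operatorname{tr}B_1\ge\frac14,\qquad \kappa^2\ge\frac{\gamma\lambda_{\min}(H)}{48d}.$$

*Proof.* See Appendix A.6.

The cause is the exponent $d-2$ in Definition 3. Polar coordinates give a typical point the exponent $d-1$. Perfect points have features that are too short, so deleting them raises the curvature of the remaining loss.

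### 4.3 Strategy to keep the deletions hidden

Let $X(v)=(xx^\top,yx)$, and let $\bar X$ be its mean over $D_0$. The following rule keeps a running total of the error made so far.

**Algorithm 1** (Balanced perfect deletion). *Input:* $D_0$, $w_0$, a list size $K$ and a cutoff $M$. Set $S_0=0$. For $t=0,1,\dots,T-1$:

1. Among the points of $D_t$ with $|v|\le M$, list the $K$ with the smallest $d_v(w_t,D_t)$.
2. Delete the listed point $v_t$ that minimizes $\langle S_t,X(v)\rangle$.
3. Set $S_{t+1}=S_t+X(v_t)-\bar X$ and take the noisy gradient step.

Like the original rule, it takes $O(n)$ time per step.

**Theorem 3** (A constant number of choices suffices). *There are $K,M<\infty$ and $\theta>0$, independent of $n$, such that Algorithm 1 satisfies*
$$\mathrm{Adv}_T\le\frac{C\log n}{\sqrt n}\qquad\text{for all }T\le\theta n.$$

*Proof.* See Appendix A.7.

## 5 MAIN INSIGHTS

### 5.1 Perfect deletion is nearly the worst rule

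**Proposition 2** (Benchmarks). *Every deletion rule has $\mathrm{Adv}_T\le CT^{3/2}(\log n)/n$. Random deletion has $\mathrm{Adv}_T\le CT/n$.*

*Proof.* See Appendix B.1.

Even a rule designed to be noticed needs order $(n/\log n)^{2/3}$ steps. When $\kappa>0$, perfect deletion lasts longer by at most a factor of order $\log^{2/3}n$. Throughout $n^{2/3}\ll T\ll n$, its advantage tends to one while that of random deletion tends to zero.

### 5.2 The final model also reveals the bias

Xia et al. compare rules through the law of the final weight. Random deletion wins by that criterion too.

**Theorem 4** (Final model). *Let $T=\lfloor\theta n\rfloor$. For every sufficiently small fixed $\theta>0$, random deletion has $\mathrm{Adv}^{\rm last}_T\to0$. If $B\ne0$ and $\gamma\|H\|<1/2$, there is $c_*>0$ such that perfect deletion satisfies*
$$\lim_{\theta\downarrow0}\ \limsup_{n\to\infty}\big|\theta^{-1}\mathrm{Adv}_T^{\rm last}-c_*\big|=0.$$

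*Proof.* See Appendix B.2.

Their experiment has $n=200$ and $d=1$, so this does not dispute their measurements. It shows that the ranking they observed reverses for large samples in our setting.

## 6 EXAMPLE

For isotropic Gaussian features the constants can be computed.

**Proposition 3** (Isotropic features). *In the setting of Proposition 1, let $H=I$.*

1. *We have $B_1=\beta I$ and $\kappa^2=\gamma d\beta^2/(3(1-\gamma))$. Here $\beta\to1/d$ as $\sigma\to0$, and $\beta\to1-1/d$ as $\sigma\to\infty$.*
2. *If $d\ge4$ and $\sigma$ is small enough, Theorem 3 holds with $K=2$.*

*Proof.* See Appendix C.

At low noise, the squared feature norm of a perfect point is approximately $\chi^2_{d-1}$, so it lacks one degree of freedom. At high noise, $\kappa$ is larger by a factor $d-1$. For $d\ge3$, heavy gradient noise therefore exposes perfect deletion *sooner* than light noise.

## 7 CONCLUSION

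A point can match the mean gradient at the current weight and still be unrepresentative at the weights that follow. For perfect deletion this error has an explicit law. In the Gaussian model it is detected after order $n^{2/3}$ steps, and a constant number of choices per step removes it.

Our proofs need fixed $d\ge2$ and a positive density. They do not cover $d=1$, an intercept, or growing dimension. When a fraction $\theta$ is deleted, we describe the effect only to first order in $\theta$. The full evolution remains open.

## A Proofs for Section 4

Every selection reuses the same data and changes the mean against which later points are scored. We handle this by proving a Poisson limit uniformly over all possible means and over all small deleted sets. The exceptional set of data sequences will not depend on the rule or on $T$.

We use three standard tools.

- **Freedman's inequality.** A martingale with increments at most $b$ in absolute value and total conditional variance at most $V$ deviates by $a$ with probability at most $2\exp(-a^2/(2V+2ab))$.
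- **Gaussian concentration.** A $b$-Lipschitz function of a standard Gaussian vector deviates from its mean by $a$ with probability at most $2e^{-a^2/(2b^2)}$.
- **Laplace functionals** (Kallenberg, 2017, Chapter 4). Point processes $\Xi_n$ converge in law to $\Xi$ in the vague topology if $\mathbb Ee^{-\Xi_n(k)}\to\mathbb Ee^{-\Xi(k)}$ for all continuous, compactly supported $k\ge0$.

### A.1 Bounds valid for every rule

Let $J=I-2\gamma H$, and fix $\tau\in(\|J\|,1)$. Define
$$\bar u_0=u_0,\qquad \bar u_{t+1}=J\bar u_t+\gamma H^{1/2}\eta_t,\qquad \zeta_t=1+\sum_{j<t}\tau^{t-j}|\eta_j|.$$
Each moment of $\zeta_t$ is bounded uniformly in $t$.

Let $\mathcal F_t$ be generated by the seed and $w_0,\dots,w_t$. Given $\mathcal F_{t-1}$, the set $D_t$ is known and $u_t\sim N(\mu_t,\Gamma)$, where $\Gamma=\gamma^2\sigma^2H$ and $\mu_t=u_t-\gamma H^{1/2}\eta_{t-1}$.

The strong law and the law of the iterated logarithm give
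$$\sum_{v\in D_0}e^{c|z|^2}\le Cn,\qquad|\Theta_0-\Theta_*|\le n^{-2/5}.\tag{3}$$
In particular, $|\Theta(v)|\le|z|^2\le C\log n$ on $D_0$.

**Lemma 2.** *If $D\subset D_0$ omits at most $\theta n\le n/2$ points, the mean of $\Theta(v)$ over $D$ is within $\delta(\theta)=C\theta\log(e/\theta)+n^{-2/5}$ of $\Theta_*$. There is $\theta_0>0$ such that, for every rule and $1\le t\le\theta n\le\theta_0n$,*
$$|u_t|+|\bar u_t|+|\mu_t|\le C\zeta_t,\qquad|u_t-\bar u_t|\le C\delta(\theta)\zeta_t.$$
*The same bounds hold without deletion.*

*Proof.* By (3) and Jensen's inequality, the sum of $|z|^2$ over any $t$ points is at most $Ct\log(en/t)$. Identity (2) gives the first claim.

Write (1) as
$$u_{t+1}=Ju_t-2\gamma H(\Theta_{t+1}-\Theta_*)u_t^++\gamma H^{1/2}\eta_t.$$
For small $\theta_0$ this gives $|u_{t+1}|\le\tau|u_t|+C(1+|\eta_t|)$. The same holds for $\bar u$, and the first bound follows. Finally,
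$$|u_t-\bar u_t|\le C\delta(\theta)\sum_{j<t}\|J\|^{t-1-j}\zeta_j,$$
and $\zeta_j\le\tau^{j-t}\zeta_t$. ∎

### A.2 Uniform estimates for the data

In this subsection expectations are over the data. Let $R$ be an integer with $2\le R\le\log^4n$. Constants do not depend on $R$. Put
$$U_R=\{1/R\le|u|\le R\},\qquad\mathcal B_R=\{\Theta:|\Theta-\Theta_*|\le R^{-5d}\},$$
$$g_v=n^{1/d}H^{1/2}(\Theta(v)-\Theta)u^+ .$$
When $\Theta$ is the current mean, ranking by $d_v$ is the same as ranking by $|g_v|$. For $\Theta\in\mathcal B_R$, the *cell* of $v$ is $\{u\in U_R:|g_v|\le2R^2\}$. Let $V(v)$ be its volume.

**The density of a gradient.** Fix $u$. Let $r=\xi+\langle\tilde x,u\rangle$, $m=\Theta(v)u^+=r\tilde x$ and $s=|m|/r$. Passing from $(\tilde x,\xi)$ to $(m,r)$ contributes the Jacobian $|r|^{-d}$. Passing from $r$ to $s$ contributes $|m|/s^2$. Thus $(m,s)$ has density
$$p_u(m,s)=|m|^{1-d}|s|^{d-2}h(z),\qquad z=\big(s\hat m,\ |m|/s-s\langle\hat m,u\rangle\big).\tag{4}$$
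Normalizing at $m=u$ gives $\nu_u$.

If $u\in U_R$ and $|g_v|\le2R^2$, then $m$ lies in an ellipsoid of volume $CR^{2d}/n$, on which $|m-u|\le1/(2R)$. On that ellipsoid,
$$p_u(m,s)\le CR^{d-1}e^{-c|z|^2},\qquad\int p_u(m,s)\,ds\ge cR^{-d}.\tag{5}$$
For the lower bound, restrict to $1\le s\le1+1/R$. There $|\tilde x|\le2$ and $|\xi|\le5$, so $h\ge c$. Integrating the upper bound gives $\mathbb EV(v)\le CR^{4d-1}/n$.

**The size of a cell.** Write $\Theta=(A,b)$. The singular values of $\tilde x\tilde x^\top-A$ are within $R^{-5d}$ of $||\tilde x|^2-1|,1,\dots,1$. Since $d\ge2$, one of them is at least $1/2$, so the cell lies in a slab of width $CR^2n^{-1/d}$. Using the determinant for the second bound, we get
$$V(v)\le CR^{d+1}n^{-1/d}\ \text{ always},\qquad V(v)\le\frac{CR^{6d}}n\ \text{ if }\big||\tilde x|^2-1\big|>R^{-4d}.\tag{6}$$

**Lemma 3.** *Let $|\psi|\le1$, and let $\Psi$ be 1-Lipschitz on $[0,\infty)$. Let $k(g,z)\in[0,C]$ be $C$-Lipschitz in $g$ and vanish for $|g|>2R^2$. Define*
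$$F(\Theta)=\int_{U_R}\psi(u)\,\Psi\Big(\sum_{v\in D_0}k(g_v,z)\Big)du.$$
*With probability at least $1-n^{-3}$, we have $\sup_{\mathcal B_R}|F-\mathbb EF|\le n^{-1/(5d)}$.*

*Proof.* Fix $\Theta$ and reveal the points one at a time. The Doob martingale increment at $v$ is at most $C(V(v)+\mathbb EV)$ in absolute value. By (6), the increments are at most $n^{-1/d+o(1)}$. The total conditional variance is at most $Cn(\sup V)\mathbb EV\le n^{-1/d+o(1)}$.

Freedman's inequality bounds the probability of a deviation $n^{-1/(4d)}$ by $\exp(-n^{1/(2d)-o(1)})$. Both $F$ and $\mathbb EF$ are $n^2$-Lipschitz in $\Theta$. A union bound over an $n^{-3}$-net, which has polynomial size, completes the proof. ∎

**Lemma 4.** *Almost surely, for all large $n$, all integers $2\le R\le\log^4n$ and all $\Theta\in\mathcal B_R$, each of the following sets has volume at most $C/R$:*

- *(a) the part of $U_R$ covered by no cell;*
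- *(b) the union of the cells of points with $|z|^4>R$;*
- *(c) the union of the cells of any set of at most $nR^{-7d}$ points.*

*Proof.* Let $\chi(g)$ equal $1$ for $|g|\le R^2$ and $0$ for $|g|\ge2R^2$, and be linear in $|g|$ between. We apply Lemma 3 three times with $\psi=1$, and then Borel–Cantelli. The error $n^{-1/(5d)}$ is below $1/R$.

For (a), take $k=\chi$ and $\Psi(a)=e^{-a}$. The uncovered volume is at most $F$, and (5) gives $\mathbb EF\le CR^de^{-cR^d}$.

For (b), take $k=\chi\mathbf 1\{|z|^4>R\}$ and $\Psi(a)=a$. Then $\mathbb EF\le CR^{4d-1}e^{-c\sqrt R}$. To dominate the whole cell, use $\chi(g/2)$ in place of $\chi(g)$, here and in (c). Doubling the radius changes only the constants in (5), (6) and Lemma 3.

For (c), take $k=\chi(g/2)\mathbf 1\{||\tilde x|^2-1|\le R^{-4d}\}$ and $\Psi(a)=a$. This restricts $s$ to a set of length $CR^{-4d}$, so $\mathbb EF\le C/R$. That bounds the total volume of all such cells. By (6), any $nR^{-7d}$ other cells have total volume at most $CR^{-d}$. ∎

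### A.3 The selected points

Fix $K\ge1$ and $M\le\infty$, and call $v$ *eligible* if $|v|\le M$. Take $M$ large enough that $|v|<M$ whenever $|\tilde x|=1$ and $\xi=0$. Eligibility then has positive $\nu_u$-probability, as one sees by taking $s$ near $1$. Its boundary is $\nu_u$-null, since $|v|^2$ is a nonconstant rational function of $s$.

Let $\nu_u^M$ be $\nu_u$ conditioned on eligibility. The *candidates* $v^1,\dots,v^K$ in $D$ are the eligible points with the smallest $d_v(w,D)$, in order.

**Lemma 5.** *For almost every data sequence the following holds along every subsequence of $n$. If $D\subset D_0$ omits $o(n)$ points and $u\sim N(\mu^{(n)},\Gamma)$ with $\mu^{(n)}\to\mu$, then*
$$(u,v^1,\dots,v^K)\Rightarrow N(\mu,\Gamma)(du)\,(\nu_u^M)^{\otimes K}.$$

*Proof.* The Gaussian laws converge in total variation, so assume $\mu^{(n)}=\mu$. By Lemma 2, the mean $\Theta$ over $D$ tends to $\Theta_*$. Let $\Xi_n=\sum_{v\in D_0}\delta_{(g_v,z)}$.

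First average over the data, with $u\ne0$ fixed and $\Theta\to\Theta_*$ deterministic. Substitute $m=\Theta u^++n^{-1/d}H^{-1/2}g$ in (4). For continuous, compactly supported $k\ge0$, dominated convergence gives
$$n\,\mathbb E\big[1-e^{-k(g_v,z)}\big]\to q(u)\iint(1-e^{-k})\,dg\,d\nu_u,$$
where $q(u)=(\det H)^{-1/2}\int p_u(u,s)\,ds>0$. Hence $\mathbb Ee^{-\Xi_n(k)}$ tends to $\mathcal L_u(k)$, the Laplace functional of a Poisson process with intensity $q(u)\,dg\otimes\nu_u$.

Now apply Lemma 3 and Borel–Cantelli to countable dense families of Lipschitz $k$ and of $\psi\in C_c(\mathbb R^d\setminus\{0\})$. Almost surely, *for every* sequence $\Theta\to\Theta_*$,
$$\int\psi(u)e^{-\Xi_n(k)}du\to\int\psi(u)\mathcal L_u(k)\,du.$$
This extends to all such $\psi$ and all continuous, compactly supported $k\ge0$ by uniform approximation. Indeed, Lemma 3 with $\Psi(a)=a$ keeps $\int_{U_R}\Xi_n(\chi)\,du$ bounded for each fixed $R$. So, for the fixed data, $(u,\Xi_n)$ converges in law to $u$ together with this conditionally Poisson process.

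It remains to pass to the candidates. By Lemma 4(b) and (c), with probability at least $1-C/R$ every point with $|g_v|\le R^2$ belongs to $D$ and has $|z|^4\le R$. In the limit process, the $K$ nearest eligible points lie in $\{|g|<R^2,\ |z|^4<R\}$ with probability tending to one as $R\to\infty$. On this bounded region, selecting them is almost surely a continuous operation. Their marks are independent with law $\nu_u^M$, because the intensity is a product measure. Let $R\to\infty$. ∎

**Lemma 6.** *Let $f$ be bounded and continuous, with mean $\bar f$ under $\pi(du)(\nu_u^M)^{\otimes K}$. For each $\varepsilon>0$ there are $\theta,c,C>0$ such that, for every rule and every integer interval $W\subset[0,\theta n]$,*
$$\Pr\Big(\Big|\frac1{|W|}\sum_{t\in W}f(u_t,v_t^1,\dots,v_t^K)-\bar f\Big|>\varepsilon\Big)\le Ce^{-c|W|}.$$

*Proof.* Write $f_t$ for the summand. The single term $t=0$ may be ignored. Let $G(\mu)$ be the mean of $f$ under the limit in Lemma 5. It is Lipschitz, because $\mu\mapsto N(\mu,\Gamma)$ is Lipschitz in total variation.

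Given $a,\varepsilon'>0$, there is $\theta>0$ such that, for large $n$,
$$\big|\mathbb E[f_t\mid\mathcal F_{t-1}]-G(\mu_t)\big|\le\varepsilon'\qquad\text{whenever }t\le\theta n,\ |\mu_t|\le a.$$
Otherwise a sequence of counterexamples with $\theta\to0$ and convergent means would contradict Lemma 5. When $|\mu_t|>a$, the left side is at most $C\zeta_t/a$.

Also $\mu_t-J\bar u_{t-1}=u_t-\bar u_t$. So by Lemma 2, for any $\varepsilon''>0$ we can choose $\theta$ such that
$$\big|\mathbb E[f_t\mid\mathcal F_{t-1}]-G(J\bar u_{t-1})\big|\le\varepsilon''\zeta_t\qquad(1\le t\le\theta n).$$

The averages of $\zeta_t$ and $G(J\bar u_{t-1})$ over $W$ are $C|W|^{-1/2}$-Lipschitz functions of the noise. Their means are $O(1)$ and $\bar f+O(1/|W|)$. Apply Gaussian concentration to both, and Freedman's inequality to the bounded differences $f_t-\mathbb E[f_t\mid\mathcal F_{t-1}]$. Taking $\varepsilon''$ small proves the claim. ∎

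### A.4 Proof of Theorem 1

Weak convergence is Lemma 6 with $K=1$ and $M=\infty$. To pass to the unbounded function $\Theta(v)$, we show that, for all integers $R\ge2$,
$$\frac1T\sum_{1\le t<T}\Pr(|z_t|^4>R)\le\frac CR.\tag{7}$$

First let $R\le\log^3(n/T)$. For large $n$, we have $\Theta_t\in\mathcal B_R$ and $T\le nR^{-7d}$. Suppose $u_t\in U_R$ avoids the three sets of Lemma 4, where (c) is applied to the points already deleted. Then $u_t$ lies in the cell of a surviving point, hence in the cell of the minimizer $v_t$. By (b), $|z_t|^4\le R$. The three sets are $\mathcal F_{t-1}$-measurable, and $u_t$ has bounded conditional density. Also $\Pr(u_t\notin U_R)\le C/R$. This proves (7) in this range.

Now let $R>\log^3(n/T)$. By (3), at most $Cne^{-c\sqrt R}$ points have $|z|^4>R$, and each is deleted at most once. So the left side of (7) is at most
$$C(n/T)e^{-c\sqrt R}\le Ce^{R^{1/3}-c\sqrt R}\le C/R.$$

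By (7), $|z_t|^2$ at a uniformly chosen time $1\le t<T$ is uniformly integrable. In particular, $|z|^2$ is integrable under the limit law. Time $0$ contributes $O(\log n/T)\to0$ to averages. Therefore $T^{-1}\sum_{t<T}\Theta(v_t)\to\Theta_*-B$ in $L^1$, and (2) finishes the proof. ∎

### A.5 Proof of Theorem 2

Since $\mathrm{Adv}_T$ is nondecreasing in $T$, it suffices to treat $0<\lambda<\infty$. We first claim that
$$\max_{t\le T}\big|n(\Theta_t-\Theta_0)-tB\big|=o_P(T).\tag{8}$$
Theorem 1 gives this on the grid $t=\lfloor jT/N\rfloor$, for each fixed $N$. For $a\ge1$, the sum in (2) moves between grid points by at most
$$CaT/N+\sum_{t<T}|z_t|^2\mathbf 1\{|z_t|^2>a\}.$$
By (7), taking $a$ large and then $N$ large proves (8).

Put
$$\Delta_t=\nabla L(w_t;D_{t+1})-\nabla L(w_t;D_0)=-2H^{1/2}(\Theta_{t+1}-\Theta_0)u_t^+.$$
Given the data, $\Delta_t$ is a function of $w_0,\dots,w_t$. Under the deleting run, the log-likelihood ratio is therefore
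$$\mathcal R=\frac1{\sigma^2}\sum_{t<T}\langle\Delta_t,\eta_t\rangle+\frac12\mathcal V,\qquad\mathcal V=\frac1{\sigma^2}\sum_{t<T}|\Delta_t|^2.$$
By (8) and Lemma 2,
$$\mathcal V=\frac4{\sigma^2n^2}\sum_{t<T}t^2|H^{1/2}B\bar u_t^+|^2+o_P(1).$$
The ergodic theorem for $\bar u$ and summation by parts give $\mathcal V\to\omega^2:=\kappa^2\lambda^3$ in probability.

The first term of $\mathcal R$ has conditionally Gaussian increments. It can be represented as a Brownian motion at time $\mathcal V$, so $\mathcal R\Rightarrow N(\omega^2/2,\omega^2)$. Hence
$$\mathrm{Adv}_T=\mathbb E(1-e^{-\mathcal R})_+\to2\Phi(\omega/2)-1.$$

For a test that does not use the dataset, assume $\omega>0$ and take
$$Y=\frac1{\sigma^2}\sum_{t<T}\Big\langle-\frac{2t}nH^{1/2}Bu_t^+,\ \frac{w_t-w_{t+1}}\gamma-2H(w_t-w^*)\Big\rangle.$$
The second entry is $\eta_t$ without deletion and $\eta_t+\Delta_t$ with it, up to $O(n^{-2/5}\zeta_t)$. These errors contribute $O_P(T^2n^{-7/5})=o_P(1)$. The same argument gives $Y\Rightarrow N(0,\omega^2)$ and $Y\Rightarrow N(\omega^2,\omega^2)$ in the two cases. Rejecting when $Y>\omega^2/2$ attains the limit. ∎

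### A.6 Proof of Proposition 1

Let $f$ be the density of $\xi$, and let $k=d-1$. Under $\nu_u$, the law of $s^2$ is that of $Z\sim\chi^2_k$ reweighted by $f(|u|(Z^{-1/2}-Z^{1/2}))$. This law depends only on $|u|$, so $B_2=0$.

The superlevel sets of the weight are intervals $(a,1/a)$ with $0<a<1$. So the law of $s^2$ is a mixture of the laws of $Z$ conditioned on such intervals. We show that every conditional mean $m_a=\mathbb E[Z\mid a<Z<1/a]$ is at most $d-1/4$.

If $k\ge2$, the density of $Z$ is log-concave, which implies $\mathbb E[Z\mid Z>a]\le a+k$. Hence $m_a\le\min(a+k,1/a)\le k+1/2$.

If $k=1$ and $a\ge1/3$, the density is decreasing, so $m_a\le(a+1/a)/2\le5/3$.

If $k=1$ and $a<1/3$, put $t=3^{-1/2}$. Then
$$m_a\le\mathbb E[Z\mid Z>t^2]=1+\frac{t\Phi'(t)}{1-\Phi(t)}<1+\frac{0.2}{0.269}<\frac74,$$
where we used $1-\Phi(t)\ge1/2-t/\sqrt{2\pi}$.

Thus $\operatorname{tr}B_1=d-\mathbb Es^2\ge1/4$. Finally,
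$$\kappa^2=\frac\gamma3\operatorname{tr}\big(HB_1(I-\gamma H)^{-1}B_1\big)\ge\frac{\gamma\lambda_{\min}(H)}3\cdot\frac{(\operatorname{tr}B_1)^2}d.\tag{9}$$
∎

### A.7 Proof of Theorem 3

**The candidates allow progress in every direction.** Let $X_*$ be the population mean of $X(v)$. For a pair $E$ consisting of a symmetric matrix and a vector, let
$$f_E=\min_{j\le K}\langle E,X(v^j)-X_*\rangle.$$
Let $\Lambda_{K,M}(E)$ be its mean under $\pi(du)(\nu_u^M)^{\otimes K}$.

Since $X(v)$ is an invertible linear image of $\Theta(v)$, each $E\ne0$ corresponds to a pair $(A,b)\ne0$, with $A$ symmetric, such that $\langle E,X(v)-X_*\rangle=\langle(A,b),\Theta(v)-\Theta_*\rangle$. Under $\nu_u$ we have $\Theta(v)=(s^2\hat u\hat u^\top,(1-s^2)u)$. Using $\mathbb E_\pi u=0$,
$$\Lambda_{K,\infty}(E)=\mathbb E\min_{j\le K}s_j^2\phi(u)-\operatorname{tr}A,\qquad\phi(u)=\hat u^\top A\hat u-\langle b,u\rangle.\tag{10}$$

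The support of $s^2$ is $[0,\infty)$. If $\phi$ is negative somewhere, (10) decreases to $-\infty$ as $K\to\infty$. Otherwise $b=0$ and $A$ is positive semidefinite and nonzero, so (10) decreases to $-\operatorname{tr}A<0$. By continuity in $E$ and compactness, a single $K$ gives
$$\max_{|E|=1}\Lambda_{K,\infty}(E)<0.\tag{11}$$

Couple $\nu_u$ with $\nu_u^M$ by resampling an ineligible point from $\nu_u^M$. This only decreases $|v|$. By dominated convergence, $\Lambda_{K,M}\to\Lambda_{K,\infty}$ uniformly on $|E|=1$. Fix $M<\infty$ and $c_0>0$ with $\Lambda_{K,M}\le-3c_0$ there.

**The running total stays logarithmic.** On eligible points, $f_E$ is bounded and Lipschitz in $E$. Apply Lemma 6 to a finite net of unit directions, with windows of length $\ell=\lceil C_1\log n\rceil$. Take $\theta$ small, so that in particular $K$ eligible points always remain, and then $C_1$ large. With probability at least $1-n^{-4}$, the sum of $f_E$ over every such window in $[0,\theta n]$ is at most $-2c_0\ell$, for every unit $E$.

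Work on this event. Suppose $|S_t|\ge C_2\ell$, and put $E=S_t/|S_t|$. The increments of $S$ are bounded, so its direction stays within $C/C_2$ of $E$ for the next $\ell$ steps. Each increment therefore has inner product with $E$ at most $f_E+C/C_2+|\bar X-X_*|$. For large $C_2$, this gives $\langle E,S_{t+\ell}-S_t\rangle\le-c_0\ell$, and so
$$|S_{t+\ell}|^2\le|S_t|^2-2c_0\ell|S_t|+C\ell^2\le|S_t|^2.$$
Induction over consecutive windows yields $\max_{t\le\theta n}|S_t|\le C\log n$.

**The advantage.** We have $|\Delta_t|\le C|S_{t+1}|\zeta_t/n$, and always $|S_t|\le Cn$. Using Cauchy–Schwarz on the exceptional event,
$$\sum_{t<T}\mathbb E|\Delta_t|^2\le\frac{C\log^2n}n+Cn\cdot n^{-2}.$$
Lemma 1 completes the proof. ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 2

By enlarging $C$, we may assume $T\le\theta_0n$. Lemma 2 gives $|\Delta_t|\le C|\Theta_{t+1}-\Theta_0|\zeta_t$.

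For every rule, (2) and (3) give $|\Theta_t-\Theta_0|\le Ct(\log n)/n$. Under random deletion, $\Theta_t$ is independent of the noise, and the variance formula for sampling without replacement gives $\mathbb E|\Theta_t-\Theta_0|^2\le Ct/n^2$. In each case, sum over $t$ in Lemma 1. ∎

The estimate quoted in the introduction also follows from Lemma 2. The smallest $d_v$ is at most the average, which is at most $C\zeta_t/n$.

### B.2 Proof of Theorem 4

For $\Theta=(A,b)$ near $\Theta_*$, with $A$ symmetric, let $\Pi_\Theta$ be the stationary law of $w$ when the coefficient in (1) is frozen at $\Theta$. It is Gaussian, with mean and precision matrix
$$w^*+H^{-1/2}A^{-1}b,\qquad\frac4{\gamma\sigma^2}\big(H_A-\gamma H_A^2\big),\qquad\text{where }H_A=H^{1/2}AH^{1/2}.\tag{12}$$

Let $\ell=\lceil\log^2n\rceil$. Over the last $\ell$ steps, $\Theta_t$ moves by $O(\ell\log n/n)$. By Lemma 1, freezing it at time $T-\ell$ costs $o(1)$ in total variation. The frozen recursion contracts at rate $\tau$, so for every rule
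$$\mathrm{TV}\big(\mathrm{Law}(w_T),\ \mathbb E\,\Pi_{\Theta_{T-\ell}}\big)\to0.$$
Without deletion, and under random deletion, $\Theta_{T-\ell}\to\Theta_*$ in probability. This proves the first claim.

For perfect deletion,
$$\limsup_{n\to\infty}\mathbb E|\Theta_{T-\ell}-\Theta_*-\theta B|=o(\theta)\qquad(\theta\downarrow0).$$
Otherwise we could choose $\theta_j\to0$ and rapidly increasing $n_j$ that contradict Theorem 1.

The map $\Theta\mapsto\Pi_\Theta$ is smooth into $L^1$. Its second-order remainder is $O(\delta(\theta)^2)$ by Lemma 2, which is $o(\theta)$ after $n\to\infty$. The stated limit thus holds with $c_*=\frac12\|\partial_B\Pi_{\Theta_*}\|_{L^1}$.

To see that $c_*>0$, differentiate (12) in the direction $B$. The mean has derivative $H^{-1/2}B_2$. In an eigenbasis of $H$, the derivative of the precision has entries
$$\frac4{\gamma\sigma^2}\big(1-\gamma(H_{ii}+H_{jj})\big)\sqrt{H_{ii}H_{jj}}\,(B_1)_{ij}.$$
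When $\gamma\|H\|<1/2$, both derivatives vanish only if $B=0$. ∎

## C Proof of Proposition 3

**Part 1.** The law $\pi$ is rotation invariant, and the law of $s^2$ depends only on $|u|$. So $B_1=\beta I$ with $\beta=1-\mathbb Es^2/d$, and (9) gives $\kappa$.

The density of $|s|$ is proportional to $s^{d-2}e^{-s^2/2}f(|u|(s-1/s))$ on $s>0$. As $|u|\to0$, dominated convergence shows that $s^2$ converges to $\chi^2_{d-1}$, together with its moments. As $|u|\to\infty$, the substitution $a=|u|(s-1/s)$ and dominated convergence give $\mathbb E[s^2\mid u]\to1$.

These conditional means are at most $d$ by Appendix A.6. Also $u=\sigma u'$, where the law of $u'$ does not depend on $\sigma$. Both limits for $\beta$ follow.

**Part 2.** It suffices to verify (11) for $K=2$. Let $m_-(u)$ and $m_+(u)$ be the conditional means of the minimum and maximum of two independent copies of $s^2$. Both are at most $2d$. Since $\mathbb E\phi=\operatorname{tr}A/d$, equation (10) becomes
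$$\Lambda_{2,\infty}=-\mathbb E\big[(d-m_-)\phi_++(m_+-d)\phi_-\big].$$

As $u\to0$, we have $m_\pm\to d-1\pm\frac12\mathbb E|Z-Z'|$, with $Z,Z'$ independent $\chi^2_{d-1}$ variables. For $d=3$, the difference has a Laplace law and $\mathbb E|Z-Z'|=2$. For $d\ge4$, an independent, symmetric, unbounded variable is added, so Jensen's inequality makes the mean strictly larger. Hence $d-m_-$ and $m_+-d$ both have positive limits.

Normalize $|(A,\sigma b)|=1$, which does not affect the sign of $\Lambda_{2,\infty}$. Then $|\phi|\le1+|u'|$, and compactness gives $\mathbb E|\phi|\ge c$ independently of $\sigma$. By dominated convergence, $\Lambda_{2,\infty}<0$ uniformly over such pairs once $\sigma$ is small. ∎
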